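\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage{mathtools,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\Uu}{\mathcal{U}}
\newcommand{\Ww}{\mathcal{W}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bW}{\overline{W}_2}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

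\title{Thermodynamic limit of the gradient flow\\ of entropic optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein gradient flow of multi-marginal entropic optimal transport is a system of $N$ Fokker--Planck equations coupled through the Schr\"odinger map. For costs of size $N$, its known stability and convergence estimates degenerate exponentially with $N$. We prove stability estimates that are uniform in $N$, on the torus, assuming only bounds on the derivatives of the cost in each separate variable. Phase transitions are therefore allowed. For identical species, we identify the limit $N\to\infty$ on every time scale as the gradient flow of the Legendre transform of a cumulant generating functional. For mean-field costs and times of order one, this is the flow of the convex envelope of the free energy, and in general not the McKean--Vlasov equation. Equilibrium is always reached in time $O(N)$, which is optimal, even when the log-Sobolev constant is exponentially small. The main tool is a scale-invariant regularity estimate for the velocity of Wasserstein gradient flows of linearly convex functionals.
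\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Entropic optimal transport, Wasserstein gradient flows, thermodynamic limit, dynamical density functional theory.\\
\textbf{\textit{MSC Classification---}} 49Q22, 35Q84, 82C22, 82C26.}

\section{Introduction}\label{sec:intro}

This paper studies the multi-species gradient flow of Entropic Optimal Transport (EOT), introduced by Carlier, Chizat and Laborde in~\cite[Sec.~4.4]{CCL}, when the number $N$ of marginals tends to infinity. We begin with the flow itself and with mean-field costs, for which the results are most explicit. Let $\TT^d=\RR^d/\ZZ^d$, let $\Pp$ be the set of probability measures on $\TT^d$, and let $c$ be a smooth cost on $(\TT^d)^N$. We always add a constant to $c$ so that the \emph{Gibbs measure} $\gamma^*\coloneqq e^{-c}\d x$ has mass one. For $\bmu=(\mu_1,\dots,\mu_N)\in\Pp^N$, set
\begin{equation}\label{eq:F}
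F(\bmu)\coloneqq\min_{\gamma\in\Pi(\bmu)}H(\gamma|\gamma^*),
\end{equation}
where $\Pi(\bmu)$ is the set of couplings of $\mu_1,\dots,\mu_N$ and $H$ is the relative entropy. We write $H(\mu)$ for the entropy relative to the Lebesgue measure.

\subsection{The multi-species flow}

The \emph{Schr\"odinger map} sends $\bmu$ to the solution $(S_1,\dots,S_N)$, unique up to constants with zero sum, of
\begin{equation}\label{eq:schrodinger}
e^{-S_i(x_i)}=\int e^{\sum_{j\ne i}S_j(x_j)-c(x)}\prod_{j\neq i}\d\mu_j(x_j),\qquad x_i\in\TT^d.
\end{equation}
The optimal plan is $\gamma(\bmu)=e^{\sum_iS_i(x_i)-c}\,\mu_1\otimes\dots\otimes\mu_N$, and $F(\bmu)=\sum_i\big(\int S_i\,\d\mu_i+H(\mu_i)\big)$. The Wasserstein gradient flow of $F$ is the system
\begin{equation}\label{eq:flow}
\partial_t\mu_i=\Delta\mu_i+\nabla\cdot\big(\mu_i\nabla S_i(\bmu)\big),\qquad i=1,\dots,N.
\end{equation}

This system has a second interpretation. If $X$ follows the Langevin dynamics $\d X=-\nabla c(X)\d t+\sqrt2\,\d B$, then the law of $X_i$ solves a Fokker--Planck equation with drift $-\E[\nabla_{x_i}c(X)\,|\,X_i]$. Computing this conditional expectation under $\gamma(\bmu)$, instead of the true law of $X$, gives exactly Eq.~\eqref{eq:flow}. Physicists call this closure the adiabatic approximation. For identical particles, Eq.~\eqref{eq:flow} is thus \emph{dynamical density functional theory} with the exact canonical functional~\cite{MT,AE,HBFS,VLW}.

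In that setting $N$ is large and $c$ is of size $N$. It is proved in~\cite{CCL} that the flow is Lipschitz in its initial condition with constant $e^{Ct}$, and that it converges to the marginals of $\gamma^*$ at a rate given by the log-Sobolev constant of $\gamma^*$. The bound on $C$ is exponential in the oscillation of $c$, and the log-Sobolev constant can be exponentially small in $N$ when phases coexist. Neither estimate survives the limit.

\subsection{Main result in the mean-field case}

Let $w$ be a smooth symmetric function on $\TT^d\times\TT^d$, with no condition on its size or sign. Let
\begin{equation}\label{eq:mf}
c_N(x)=\frac1{2N}\sum_{i,j=1}^Nw(x_i,x_j)+\text{const},\qquad \Ff(m)=H(m)+\frac12\iint w\,\d m\,\d m+\text{const},
\end{equation}
with $\min\Ff=0$. If all the species start from the same $\rho_0\in\Pp$, they remain equal to a common measure $\rho^N_t$. We denote by $\Ff^{**}$ the largest lower semicontinuous convex function below $\Ff$. Throughout the paper, convexity refers to \emph{linear} interpolation of measures, and gradient flows are understood as in Def.~\ref{def:gf}. The following statement is a special case of Thms.~\ref{thm:uniform} and~\ref{thm:limit}.

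\begin{theorem}\label{thm:mf}
Let $\rho_0\in\Pp$. The constants below do not depend on $N$, $t$ or $\rho_0$.
\begin{itemize}
\item[(i)] The functional $\Ff^{**}$ has a unique Wasserstein gradient flow $(\rho_t)$ starting from $\rho_0$. For every $\theta<1/2$,
\[
W_2(\rho^N_t,\rho_t)\le C_\theta(1+t)^CN^{-\theta},\qquad t\ge0 .
\]
\item[(ii)] This flow agrees for all $\rho_0$ with the solution of the McKean--Vlasov equation $\partial_t\rho=\Delta\rho+\nabla\cdot\big(\rho\nabla\!\int w(\cdot,y)\d\rho(y)\big)$ if and only if $\Ff$ is convex.
\item[(iii)] There is $\kappa>0$ such that $F(\rho_t^N,\dots,\rho^N_t)\le(e^{\kappa t/N}-1)^{-1}$ for $t\ge1$.
\end{itemize}
\end{theorem}

The entropy in (iii) is not divided by $N$. After a large multiple of $N$ units of time, the whole $N$-body plan is thus close to $\gamma^*$ in total variation. When $\Ff$ has several minimizers, their mixtures are stationary for the limit in (i), and a second evolution takes place at times of order $N$. The two limits together describe the solution for all times.

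\begin{corollary}\label{cor:mf}
Assume that $\Ff$ has finitely many minimizers $m_1,\dots,m_K$, with $\Ff\ge\alpha\min_jW_2(\cdot,m_j)^{q_0}$ for some $\alpha>0$ and $q_0\ge1$. Assume also that under the Gibbs measure, $\frac1N\sum_i\delta_{x_i}$ converges in law to $\sum_j\pi_j\delta_{m_j}$ with all $\pi_j>0$. Then $\rho_t$ converges to a mixture $\rho_\infty$ of the $m_j$ and, for every $k$,
\[
\lim_{N\to\infty}\ \sup_{t\ge1}\ \big\Vert\rho^N_t-\rho_t-(\eta_{t/N}-\rho_\infty)\big\Vert_{\Cc^k}=0 .
\]
Here $\eta$ is the Wasserstein gradient flow, starting from $\rho_\infty$, of the entropy of the phase weights
\[
\eta\mapsto\min\Big\{\sum_jz_j\log\frac{z_j}{\pi_j}\ :\ z_j\ge0,\ \sum_jz_jm_j=\eta\Big\}.
\]
\end{corollary}

The assumption on the weights is automatic when the minimizers are permuted transitively by symmetries of $w$. Our general results also cover lattice models at any temperature, continuous families of phases, and all intermediate time scales.

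\subsection{Discussion of prior work}

At fixed $N$, the solvability of Eq.~\eqref{eq:schrodinger} is the inverse problem of classical statistical mechanics~\cite{CCLieb,CL}. Parabolic systems coupled through multi-marginal transport were studied by Laborde~\cite{Lab}, and the entropic system~\eqref{eq:flow} in~\cite{CCL}. The results we know for many marginals are static. Mixtures of product measures describe mean-field Gibbs states~\cite{MS} and infinite-body optimal transport~\cite{CFP}, which explains the convex envelope. Yao, Kim and Schiebinger~\cite{YKS} study the stability of Schr\"odinger bridges with many time marginals, a scaling different from ours. Physicists know well that the exact density functional is convex, but usually run the dynamics with an explicit approximation of it~\cite{VLW}. We are not aware of an earlier large-$N$ limit theorem for the dynamics with the exact functional.

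Chizat, Colombo and Fern\'andez-Real~\cite{CCF} showed that convexity, two-sided density bounds and the Poincar\'e inequality give the rate $O(1/t)$ for diffusive Wasserstein gradient flows, and an exponential rate under strong convexity. See~\cite{WC} for local results with several species. Our proof of Thm.~\ref{thm:mf}(iii) uses the mechanism of~\cite{CCF}. What is new in that statement is the sharp dependence on $N$.

The main difficulty lies in stability and in the uniqueness of the limits. In Hilbert spaces, Mosco convergence of convex functionals implies convergence of their flows~\cite{Att}. In Wasserstein space one usually relies on displacement semi-convexity with a uniform constant~\cite{AGS}, or on a lower bound for the slopes together with a separate uniqueness theorem~\cite{Ser}. The semi-convexity in~\cite{CCL} comes from the Lipschitz continuity of the Schr\"odinger map. Under our assumptions this map has no modulus of continuity that is uniform in $N$ (Section~\ref{sec:main}).

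We use instead that a convex functional is displacement semi-convex at any measure where its first variation is a semi-convex function, an observation found for instance in~\cite{GM}. We then show that along the flow, the semi-convexity constant is at most $C/t$ on average, for all $t\in(0,\infty)$ and all $N$. For small $t$ this is a version of Hamilton's matrix Harnack estimate~\cite{Ham}. For large $t$ parabolic regularity only gives a constant bound, and the improvement is Prop.~\ref{prop:key}. Its first step adapts the fractional time regularity known for convex evolutions in Hilbert spaces~\cite{Sav}.

Section~\ref{sec:general} states the results for general costs, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:appli} treats mean-field and lattice costs and shows that the time scale $N$ is optimal.

\section{The general case}\label{sec:general}

\paragraph{Notation and assumptions on the cost}
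We endow $\Pp$ with the weak topology, which is metrized by $W_2$, and we identify measures with their densities. Function spaces are over $\TT^d$. On $\Pp^N$ we use the normalized distance $\bW(\bmu,\bnu)^2\coloneqq\frac1N\sum_iW_2(\mu_i,\nu_i)^2$. We fix a sequence $(M_k)_{k\ge1}$ and consider smooth costs, with any number $N\geq 2$ of variables, such that
\begin{equation}\label{eq:A}
\Vert\nabla^k_{x_i}c\Vert_\infty\le M_k\qquad\text{for all $i\le N$ and $k\ge1$.}\tag{A}
\end{equation}
No bound on mixed derivatives is assumed. Unless stated otherwise, positive constants $C$ and $\kappa$ depend only on $d$, on $(M_k)$ and on the parameters displayed. We set $\omega(\delta)\coloneqq\delta\log(2+1/\delta)$, with $\omega(0)=0$.

By~\eqref{eq:A}, there are constants $B_\alpha$ such that $|\partial^\alpha_{x_i}e^{-c}|\le B_\alpha e^{-c}$ for every multi-index $\alpha$. For $V\in\Cc^0$, let
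\[
\Uu\coloneqq\{u\in\Cc^\infty:\ u>0,\ |\partial^\alpha u|\le B_\alpha u\ \ \forall\alpha\},\qquad \Kk(V)\coloneqq\Pp\cap\{e^Vu:\ u\in\Uu\}.
\]
The set $\Uu$ is a convex cone, and $\Vert\nabla\log u\Vert_{\Cc^k}\le C_k$ for $u\in\Uu$. Hence $\Kk(V)$ is convex and, by Ascoli's theorem, compact. Moreover $\Vert\log\rho\Vert_{\Cc^k}\le C_k$ for $\rho\in\Kk(0)$.

\subsection{Gradient flows of convex functionals}

Let $J:\Pp\to[0,\infty]$ be convex and lower semicontinuous. For $U\in\Cc^0$, we write $U\in\partial J(\rho)$ if $J(\rho)<\infty$ and $J(\eta)\ge J(\rho)+\int U\,\d(\eta-\rho)$ for all $\eta\in\Pp$. The Legendre transform of $\Lambda:\Cc^0\to\RR$ is $\Lambda^*(\rho)\coloneqq\sup_{U\in\Cc^0}\big(\int U\d\rho-\Lambda(U)\big)$.

\begin{definition}[Gradient flow]\label{def:gf}
A continuous curve $(\rho_t)_{t>0}$ in $\Pp$ is a \emph{Wasserstein gradient flow} of $J$ if there is a potential $U\in L^2_{\rm loc}((0,\infty);\Cc^1)$ such that
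\[
\partial_t\rho=\nabla\cdot(\rho\nabla U)\ \text{ in distributions},\qquad U_t\in\partial J(\rho_t)\ \text{ for a.e. }t.
\]
It \emph{starts from} $\rho_0$ if $\rho_t\to\rho_0$ as $t\to0$. It has \emph{finite energy} if $\sup_{t>0}J(\rho_t)<\infty$.
\end{definition}

\subsection{The flow at fixed $N$}

We call $c$ \emph{homogeneous} if it is invariant under a group of permutations of the variables that acts transitively on $\{1,\dots,N\}$. Mean-field costs and translation-invariant costs on a periodic lattice are examples. The \emph{pressure} is
\[
p_N(V)\coloneqq\frac1N\log\int e^{\sum_iV(x_i)}\d\gamma^*(x),\qquad V\in\Cc^0 .
\]

\begin{proposition}\label{prop:prelim}
Assume~\eqref{eq:A}. Then $e^{-S_i(\bmu)}\in\Uu$ for all $\bmu$ and $i$, and Eq.~\eqref{eq:flow} has a unique continuous distributional solution $(\bmu^t)_{t\ge0}$ for every $\bmu^0\in\Pp^N$.

If $c$ is homogeneous, then $p_N^*(\rho)=\frac1NF(\rho,\dots,\rho)$. The solution starting from $(\rho_0,\dots,\rho_0)$ has the form $(\rho_t,\dots,\rho_t)$, and $(\rho_t)$ is a gradient flow of $p_N^*$. We call it a \emph{homogeneous solution}.
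\end{proposition}

\begin{proof}
By Eq.~\eqref{eq:schrodinger}, $e^{-S_i}$ is a positive mixture of the functions $x_i\mapsto e^{-c(x)}$, so it lies in $\Uu$. By~\cite[Cor.~2.4]{CCL}, on compact convex domains and for a smooth cost, $\bmu\mapsto\nabla S_i(\bmu)$ is Lipschitz from $W_2$ to $\Cc^k$, with a constant depending on $N$, $k$ and $c$. This carries over to $\TT^d$. Indeed, two measures on $\TT^d$ lift to $[-1,2]^d$ with the same distance, and the potentials of a periodic cost are periodic. Eq.~\eqref{eq:flow} is therefore a McKean--Vlasov system with Lipschitz coefficients, and it is well posed by the usual fixed point argument~\cite{Szn}.

Let $c$ be homogeneous. The function $\rho\mapsto\frac1NF(\rho,\dots,\rho)$ is convex and lower semicontinuous. By the Gibbs variational principle its Legendre transform is $p_N$, because the maximizer $\gamma\propto e^{\sum_iV(x_i)}\gamma^*$ has equal marginals. This proves the formula for $p_N^*$. By uniqueness the species remain equal, and we can choose $S_1=\dots=S_N$. By Lem.~\ref{lem:FP} below, $V_t\coloneqq\log\rho_t+S_1(\bmu^t)$ is smooth, locally uniformly in $t>0$. It satisfies $\partial_t\rho=\nabla\cdot(\rho\nabla V)$. Finally $e^{\sum_iV_t(x_i)}\gamma^*=\gamma(\bmu^t)$ has marginals $\rho_t$, so $\rho_t$ is the derivative of $p_N$ at $V_t$, and $V_t\in\partial p_N^*(\rho_t)$.
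\end{proof}

\subsection{Main results: uniform estimates and the limit on every time scale}\label{sec:main}

\begin{theorem}\label{thm:uniform}
Under~\eqref{eq:A}, the following hold with constants independent of $N$.
\begin{itemize}
\item[(i)] Let $\bmu$ and $\bnu$ solve Eq.~\eqref{eq:flow} for two costs $c$ and $c'$. Then for $t\ge0$,
\[
\bW(\bmu^t,\bnu^t)^2\le Ce^{Ct}\Big[\bW(\bmu^0,\bnu^0)+\omega\Big(\frac{\osc(c-c')}N\Big)\Big].
\]
\item[(ii)] Every solution satisfies $F(\bmu^t)\le(e^{\kappa t/N}-1)^{-1}$ for $t\ge1$.
\item[(iii)] Two homogeneous solutions $\rho,\rho'$ for the same homogeneous cost satisfy
\begin{equation}\label{eq:poly}
W_2(\rho_t,\rho_t')\le C\,(t/s)^C\,W_2(\rho_s,\rho_s'),\qquad0<s\le t .
\end{equation}
\end{itemize}
\end{theorem}

Eq.~\eqref{eq:poly} is invariant under a change of the unit of time, which allows us to follow the flow over times that diverge with $N$. Let $(c_N)$ be homogeneous costs satisfying~\eqref{eq:A}, with Gibbs measures $\gamma_N^*$, where $N$ runs over an infinite set. Let $a_N\ge1$ be a time scale such that either $a_N\equiv1$ or $a_N\to\infty$. Define
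\[
\Lambda_N(U)\coloneqq a_Np_N(U/a_N)=\frac{a_N}N\log\int\exp\Big(\frac N{a_N}\int U\,\d m^N\Big)\d\gamma_N^*,\qquad m^N\coloneqq\frac1N\sum_i\delta_{x_i}.
\]
This is the cumulant generating functional of the empirical measure at speed $N/a_N$. Its Legendre transform is $J_N(\rho)=\frac{a_N}NF(\rho,\dots,\rho)$.

\begin{theorem}\label{thm:limit}
Assume that $\Lambda_N\to\Lambda$ pointwise on $\Cc^0$. Let $J=\Lambda^*$, and let $\rho^N$ be homogeneous solutions for $c_N$.
\begin{itemize}
\item[(i)] For any initial data and any $k$, the curves $t\mapsto\rho^N_{a_Nt}$ are relatively compact for locally uniform convergence on $(0,\infty)$ with values in $\Cc^k$. Every limit point is a gradient flow of $J$. Any two gradient flows of $J$ satisfy Eq.~\eqref{eq:poly}.
\item[(ii)] Let $\rho_0^N\to\rho_0$. If $a_N\equiv1$, then $J$ has a unique gradient flow $\rho$ starting from $\rho_0$. If $a_N\to\infty$ and $\sup_NJ_N(\rho_0^N)<\infty$, then $J$ has a unique gradient flow $\rho$ of finite energy starting from $\rho_0$. In both cases $W_2(\rho^N_{a_Nt},\rho_t)\to0$, locally uniformly on $[0,\infty)$.
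\item[(iii)] If $a_N\equiv1$ and $\rho_0^N=\rho_0$, then with $\delta_N\coloneqq\sup_{V\in\Cc^0}|p_N(V)-\Lambda(V)|$,
\[
W_2(\rho_t^N,\rho_t)^2\le C(1+t)^C\omega(\delta_N),\qquad t\geq 0.
\]
\end{itemize}
Conversely, if the homogeneous solutions starting from $\rho_0$ converge at every time, for every $\rho_0\in\Pp$, then $p_N$ converges pointwise.
\end{theorem}

A few comments are in order.
\begin{itemize}
\item The $\Lambda_N$ are $1$-Lipschitz and vanish at $0$, so they always converge along a subsequence. The theorem thus describes all possible limits.
\item The convergence $\Lambda_N\to\Lambda$ implies that $J_N$ $\Gamma$-converges to $J$. Indeed $\Pp$ is compact, so any subsequential $\Gamma$-limit is convex, lower semicontinuous and has Legendre transform $\Lambda$. In particular (ii) applies, with a suitable sequence $\rho^N_0$, to every $\rho_0$ such that $J(\rho_0)<\infty$.
\item The Schr\"odinger maps need not be equicontinuous. Take $c_N=\log\cosh\big(\sum_ig(x_i)\big)+\text{const}$, with $g\neq0$ smooth and of zero mean. By Varadhan's lemma, for $a_N\equiv1$ we have $J(\rho)=H(\rho)+|\int g\,\d\rho|$. At a smooth positive $\rho$ with $\int g\,\d\rho\ne0$, limit points of $\log\rho+S_1$ modulo constants belong to $\partial J(\rho)$. Hence $\nabla S_1\to\operatorname{sign}(\int g\,\d\rho)\nabla g$, which is discontinuous in $\rho$.
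\item We do not treat domains with boundary. Fluids whose interaction range is comparable to the distance between particles do not satisfy~\eqref{eq:A} and are not covered either.
\end{itemize}

\section{Proofs}\label{sec:proofs}

All the stability estimates come from one inequality. Let $\partial_t\rho=\nabla\cdot(\rho\nabla U)$ and $\partial_t\rho'=\nabla\cdot(\rho'\nabla U')$, where $U,U'\in L^2_{\rm loc}((0,\infty);\Cc^2)$ satisfy $\nabla^2U_t\ge-\lambda(t)\Id$ and $\nabla^2U'_t\ge-\lambda'(t)\Id$. Then $W_2(\rho_t,\rho_t')^2$ is locally absolutely continuous. Let $(X,X')$ be an optimal coupling at time $t$, lifted to $\RR^d$. For a.e.~$t$, moving $X$ and $X'$ along the two velocity fields gives
\begin{equation}\label{eq:basic}
\begin{aligned}
\frac{\d}{\d t}W_2(\rho_t,\rho_t')^2&\le2\,\E\big[\nabla U_t(X)\cdot(X'-X)+\nabla U_t'(X')\cdot(X-X')\big]\\
&\le(\lambda+\lambda')W_2(\rho_t,\rho_t')^2-2\int(U_t-U_t')\,\d(\rho_t-\rho_t').
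\end{aligned}
\end{equation}
The second line uses $\nabla U(x)\cdot(y-x)\le U(y)-U(x)+\frac\lambda2|y-x|^2$. Convexity controls the last integral, so the task is to bound $\lambda$.

\subsection{Parabolic estimates}

\begin{lemma}\label{lem:FP}
Let $(\rho_t)_{t\ge0}$ be a continuous curve in $\Pp$ solving $\partial_t\rho=\Delta\rho+\nabla\cdot(\rho\nabla\phi)$, where $\phi$ is measurable and $e^{-\phi_t}\in\Uu$ for a.e.~$t$. Then $\rho_t$ is smooth and positive for $t>0$, and:
\begin{itemize}
\item[(i)] $\nabla^2\log\rho_t\ge-\big(\frac1{2t}+C\big)\Id$;
\item[(ii)] $\Vert\log\rho_t\Vert_{\Cc^k}\le C_{k,t_0}$ for $t\ge t_0>0$;
\item[(iii)] $H(\rho_t)\le H(\rho_0)+Ct$ and $W_2(\rho_t,\rho_0)\le C(\sqrt t+t)$;
\item[(iv)] if $(\rho',\phi')$ is another such pair, then $W_2(\rho_t,\rho_t')\le W_2(\rho_0,\rho_0')+Ct$.
\end{itemize}
\end{lemma}

\begin{proof}
We only use the bounds $\Vert\nabla\phi_t\Vert_{\Cc^k}\le C_k$. By uniqueness for this linear equation, $\rho_t$ is the law of the solution of $\d X=-\nabla\phi_t(X)\d t+\sqrt2\,\d B$. This gives the second bound in (iii). Using the same Brownian motion for both equations gives (iv). For the other claims we may assume, by regularization, that $\phi$ is smooth in time and that $\rho_0$ is smooth and positive. Then $\frac{\d}{\d t}H(\rho_t)\le\frac14\Vert\nabla\phi_t\Vert_\infty^2$, which completes (iii).

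The function $u=\log\rho$ solves $\partial_tu=\Delta u+|\nabla u|^2+\nabla\phi\cdot\nabla u+\Delta\phi$. Let $\ell(t)\coloneqq-\min_{x,|e|=1}u_{ee}(t,x)\ge0$, where subscripts denote directional derivatives. On each coordinate circle, $\partial_ju$ has a zero and its derivative is at least $-\ell$. Hence $|\partial_ju|\le\ell$. Differentiating the equation twice gives
\[
\partial_tu_{ee}=\Delta u_{ee}+(2\nabla u+\nabla\phi)\cdot\nabla u_{ee}+2|\nabla u_e|^2+2\nabla\phi_e\cdot\nabla u_e+\nabla\phi_{ee}\cdot\nabla u+\Delta\phi_{ee}.
\]
At a minimizing pair $(x,e)$ we have $\Delta u_{ee}\ge0$, $\nabla u_{ee}=0$ and $\nabla u_e=-\ell e$. Therefore $\dot\ell\le-2\ell^2+C_1(1+\ell)$ a.e., for some $C_1\ge1$. When $\ell\ge C_1$, the right-hand side is at most $-2(\ell-C_1)^2$. Thus $\ell\le C_1+\frac1{2t}$, which is (i).

Since $\rho_t$ has mass one, $u$ vanishes somewhere, so $|u|\le d\,\ell$. This is (ii) for $k=0$. We also have the energy estimates
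\[
\frac{\d}{\d t}\Vert\rho\Vert_{H^k}^2+\Vert\nabla\rho\Vert_{H^k}^2\le C_k\Vert\rho\Vert^2_{H^k}.
\]
A bound in $H^k$ on $[t_0/2,\infty)$ gives a bound in $L^2(t-t_0/2,t;H^{k+1})$ for $t\ge t_0$. The estimate at order $k+1$ then gives a bound in $H^{k+1}$ at time $t$. Induction and the Sobolev embedding prove (ii).
\end{proof}

The exact constant $\frac12$ in (i) is what allows arbitrary initial measures, through the next lemma.

\begin{lemma}\label{lem:gronwall}
Let $y:[0,\infty)\to[0,d]$ be locally absolutely continuous on $(0,\infty)$ and let $\delta\geq0$. Assume that $\sqrt{y(t)}\le\sqrt{y(0)}+Ct$ and $\dot y\le(\frac1t+C)y+C\delta$. Then $y(t)\le C'e^{C't}\big(\sqrt{y(0)}+\omega(\delta)\big)$.
\end{lemma}

\begin{proof}
We may assume $0<\delta\le1$. Let $s=\sqrt{y(0)}+\delta$. For $t\le s$ we have $y(t)\le C's^2$, and $s$ is bounded. For $t\ge s$ we integrate $\frac{\d}{\d t}(e^{-Ct}y/t)\le C\delta/t$ and find $y(t)\le C'te^{Ct}\big(s+\delta\log(t/s)\big)$. The claim follows since $s\ge\delta$.
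\end{proof}

\subsection{A class of functionals that is closed under limits}

Let $a\in[1,\infty]$, with the convention $U/\infty=0$. We say that $\Lambda:\Cc^0\to\RR$ is \emph{$a$-admissible} if it is convex and $1$-Lipschitz, $\Lambda(0)=0$, and
\[
\partial\Lambda(U)\subset\Kk(U/a)\qquad\text{for all }U\in\Cc^0.
\]
Here $\partial\Lambda(U)$ is the subdifferential in the space of signed measures, which is never empty. For such $\Lambda$, the functional $J=\Lambda^*$ is nonnegative and vanishes on $\partial\Lambda(0)$. Moreover $U\in\partial J(\rho)$ if and only if $\rho\in\partial\Lambda(U)$.

\begin{lemma}\label{lem:closed}
The functional $\Lambda_N$ is $a_N$-admissible. If $a_N\to a$ and $\Lambda_N\to\Lambda$ pointwise, then $\Lambda$ is $a$-admissible.
\end{lemma}

\begin{proof}
The derivative of $\Lambda_N$ at $U$ is the common marginal of the probability measure proportional to $e^{\sum_iU(x_i)/a_N-c_N}$. This marginal is $e^{U/a_N}$ times a positive mixture of elements of $\Uu$, which proves the first claim.

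Fix $g\in\Cc^0$ and let $h(V)\coloneqq\max_{m\in\Kk(V)}\int g\,\d m$. The function $h$ is continuous on $\Cc^0$, because multiplying by $e^{V'-V}$ and normalizing maps $\Kk(V)$ onto $\Kk(V')$. If $\rho\in\partial\Lambda(U)$ and $r>0$, then by convexity
\[
r\int g\,\d\rho\le\lim_N\big[\Lambda_N(U+rg)-\Lambda_N(U)\big]\le r\lim_N h\Big(\frac{U+rg}{a_N}\Big)=r\,h\Big(\frac{U+rg}a\Big).
\]
Letting $r\to0$ gives $\int g\,\d\rho\le h(U/a)$. This holds for every $g$, and $\Kk(U/a)$ is convex and compact. By the Hahn--Banach theorem, $\rho\in\Kk(U/a)$.
\end{proof}

We will use the chain rule of Brezis~\cite[Lemme~3.3]{Bre}. It states that if $J$ is convex and lower semicontinuous on a Hilbert space, $u$ is an $H^1$ curve, and $g$ is an $L^2$ curve with $g\in\partial J(u)$ a.e., then $J(u)$ is absolutely continuous with derivative $\langle g,\dot u\rangle$. We apply it in $H^{-1}(\TT^d)$, extending $J$ by $+\infty$ outside $\Pp$. For a gradient flow whose density is bounded, locally uniformly in time, it gives
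\begin{equation}\label{eq:chain}
\frac{\d}{\d t}J(\rho_t)=-I(t),\qquad I(t)\coloneqq\int|\nabla U_t|^2\d\rho_t .
\end{equation}

\begin{lemma}\label{lem:apriori}
Let $\Lambda$ be $a$-admissible with $a\in\{1,\infty\}$, and let $\rho$ be a gradient flow of $J=\Lambda^*$. Then for $t\ge t_0>0$,
\[
\Vert\log\rho_t\Vert_{\Cc^k}\le C_{k,t_0},\qquad J(\rho_t)\le C_{t_0}/t .
\]
If $a=\infty$, the constants do not depend on $t_0$. If $a=1$, then $\rho$ solves an equation as in Lem.~\ref{lem:FP}, and $\nabla^2U_t\ge-(\frac1{2t}+C)\Id$ for a.e.~$t$.
\end{lemma}

\begin{proof}
For a.e.~$t$ we have $\rho_t\in\Kk(U_t/a)$. If $a=\infty$, then $\rho_t\in\Kk(0)$ for all $t>0$ by continuity. If $a=1$, then $\phi_t\coloneqq U_t-\log\rho_t$ satisfies $e^{-\phi_t}\in\Uu$, and $\rho\nabla U=\nabla\rho+\rho\nabla\phi$. We can then apply Lem.~\ref{lem:FP} from any positive initial time. This proves everything except the bound on $J$.

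Take $\rho^*\in\partial\Lambda(0)\subset\Kk(0)$. For a.e.~$t\ge t_0/2$, convexity, the density bounds and the Poincar\'e inequality give $J(\rho_t)\le\int U_t\,\d(\rho_t-\rho^*)\le C_{t_0}\sqrt{I(t)}$. By Eq.~\eqref{eq:chain}, $\frac{\d}{\d t}J(\rho_t)\le-J(\rho_t)^2/C_{t_0}^2$. We integrate this inequality from $t/2$ to $t$.
\end{proof}

\subsection{Regularity of the velocity}

The next statement is the central estimate. A curve of smooth densities need not have a smooth velocity, because small high-frequency components may oscillate quickly in time. Convexity rules this out. No diffusion is assumed and the constant does not depend on $J$, so the estimate can be applied after any rescaling of time.

\begin{proposition}\label{prop:key}
Let $J:\Pp\to[0,\infty]$ be convex and lower semicontinuous. Let $\rho$ be a gradient flow of $J$ on $(0,4)$ such that
\[
\Vert\log\rho_t\Vert_{\Cc^j}\le R_j\quad\text{for all $t$ and $j$},\qquad A\coloneqq\int_0^4I(t)\,\d t\le A_0 .
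\]
Then for every $k$ there is $C$, depending only on $d$, $k$, $A_0$ and $(R_j)$, such that
\[
\Vert\partial_t\rho\Vert_{L^2(1,2;\Cc^k)}+\Vert\nabla U\Vert_{L^2(1,2;\Cc^k)}\le CA^{1/4}.
\]
\end{proposition}

\begin{proof}
The continuity equation gives $\Vert\partial_t\rho\Vert_{L^2(0,4;H^{-1})}\le C\sqrt A$, and so $\Vert\rho_r-\rho_t\Vert_{H^{-1}}\le C|r-t|^{1/2}$. Interpolating with the bound in $H^{2d+1}$ gives $\Vert\rho_r-\rho_t\Vert_{H^d}\le C|r-t|^{1/4}$. Since the densities are bounded below,
\begin{equation}\label{eq:ratio}
\Vert\rho_r/\rho_t-1\Vert_\infty\le C|r-t|^{1/4}.
\end{equation}

\emph{Step 1: regularity in time.} Let $h\in(0,1]$. For a.e.~$t\in(0,3)$ we have $J(\rho_{t+h})-J(\rho_t)\ge\int U_t\,\d(\rho_{t+h}-\rho_t)$. By Eq.~\eqref{eq:chain} and the continuity equation, this reads
\[
\int_t^{t+h}I(r)\,\d r\le\int_t^{t+h}\!\!\int\nabla U_t\cdot\nabla U_r\,\d\rho_r\,\d r .
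\]
Expanding the square below and using Eq.~\eqref{eq:ratio}, we obtain
\[
Q_h(t)\coloneqq\frac1h\int_t^{t+h}\!\!\int|\nabla U_r-\nabla U_t|^2\d\rho_r\,\d r\le(1+Ch^{1/4})I(t)-\frac1h\int_t^{t+h}I(r)\,\d r .
\]
We multiply by $\chi(t)=\max(0,\min(t,1,3-t))$ and integrate. The function $\chi$ is $1$-Lipschitz on $\RR$, so Fubini's theorem gives
\begin{equation}\label{eq:timereg}
\int_1^2Q_h(t)\,\d t\le Ch^{1/4}A+\int_0^4I(r)\Big(\chi(r)-\frac1h\int_{r-h}^r\chi\Big)\d r\le Ch^{1/4}.
\end{equation}

\emph{Step 2: regularity in space.} Let $D_h\rho_t\coloneqq(\rho_{t+h}-\rho_t)/h$. Then
\[
\partial_t\rho_t-D_h\rho_t=\nabla\cdot\frac1h\int_t^{t+h}\big[\rho_r(\nabla U_t-\nabla U_r)+(\rho_t-\rho_r)\nabla U_t\big]\d r .
\]
By Eqs.~\eqref{eq:ratio} and~\eqref{eq:timereg}, $\Vert\partial_t\rho-D_h\rho\Vert_{L^2(1,2;H^{-1})}\le Ch^{1/8}$. On the other hand, $\Vert D_h\rho_t\Vert_{H^n}\le C_n/h$ for every $n$. For $j\ge0$, let $P_j$ be the projection on the Fourier modes $2^j\le|\xi|<2^{j+1}$. Then
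\[
\Vert P_j\partial_t\rho\Vert_{L^2(1,2;H^{-1})}\le Ch^{1/8}+C_n2^{-jn}h^{-1}.
\]
The choice $h=2^{-8jn/9}$ bounds the right-hand side by $C_n2^{-jn/9}$. Since $n$ is arbitrary and $\partial_t\rho$ has zero mean, $\Vert\partial_t\rho\Vert_{L^2(1,2;H^\sigma)}\le C_\sigma$ for every $\sigma$.

\emph{Step 3: conclusion.} By interpolation,
\[
\Vert\partial_t\rho\Vert_{L^2(1,2;H^\sigma)}\le\Vert\partial_t\rho\Vert_{L^2(1,2;H^{-1})}^{1/2}\Vert\partial_t\rho\Vert^{1/2}_{L^2(1,2;H^{2\sigma+1})}\le C_\sigma A^{1/4}.
\]
For a.e.~$t$, the equation $\nabla\cdot(\rho_t\nabla U_t)=\partial_t\rho_t$ is uniformly elliptic with uniformly smooth coefficients. Hence $\Vert\nabla U_t\Vert_{H^{\sigma+1}}\le C_\sigma\Vert\partial_t\rho_t\Vert_{H^\sigma}$, and the Sobolev embedding ends the proof.
\end{proof}

\begin{corollary}\label{cor:log}
In the setting of Lem.~\ref{lem:apriori}, $U\in L^2_{\rm loc}((0,\infty);\Cc^2)$. Let $\lambda(t)\ge0$ be the least number such that $\nabla^2U_t\ge-\lambda(t)\Id$. Then for $0<s\le t$,
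\begin{equation}\label{eq:log}
\int_s^t\lambda\le C\big(1+\log(t/s)\big).
\end{equation}
If $a=\infty$ or $s\ge1$, we also have
\begin{equation}\label{eq:log2}
\int_s^t\lambda\le C\big(1+\log(1+tJ(\rho_s))\big).
\end{equation}
\end{corollary}

\begin{proof}
For $s,T>0$, the curve $r\mapsto\rho_{s+T+Tr}$ is a gradient flow of $TJ$ with potential $TU_{s+T+Tr}$. By Eq.~\eqref{eq:chain}, its action on $(0,4)$ satisfies $A\le TJ(\rho_{s+T})$. Lem.~\ref{lem:apriori} and Prop.~\ref{prop:key} give the first claim.

Suppose that $a=\infty$ or $s\ge1$. Then the bounds of Lem.~\ref{lem:apriori} hold on $[s,\infty)$ with constants independent of $s$, and $A\le\min(C,TJ(\rho_s))$. Prop.~\ref{prop:key} yields
\[
\int_{s+2T}^{s+3T}\lambda\le\int_1^2\Vert T\nabla^2U_{s+T+Tr}\Vert_\infty\,\d r\le C\min\big(1,TJ(\rho_s)\big)^{1/4}.
\]
These intervals cover $(s,t)$ as $T$ runs over the numbers $(3/2)^j\le t$ with $j\in\ZZ$. The terms with $TJ(\rho_s)\le1$ are bounded by a geometric series. There are at most $1+C\log(1+tJ(\rho_s))$ other terms. This proves Eq.~\eqref{eq:log2}, and Eq.~\eqref{eq:log} follows from $J(\rho_s)\le C/s$. If $a=1$ and $s<1$, we use in addition the bound $\lambda(r)\le\frac1{2r}+C$ for $r\le1$.
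\end{proof}

\subsection{Proof of Thm.~\ref{thm:uniform}}

Let $V_i\coloneqq\log\mu^t_i+S_i(\bmu^t)$ and $\gamma\coloneqq\gamma(\bmu^t)=e^{\sum_iV_i(x_i)-c}$. By Prop.~\ref{prop:prelim}, Lem.~\ref{lem:FP} applies to each species. In particular $\nabla^2V_i\ge-(\frac1{2t}+C)\Id$.

\emph{(i)} Define $V_i'$ and $\gamma'$ in the same way from $\bnu^t$ and $c'$. The inequality $\int\log(\gamma/\gamma')\,\d(\gamma-\gamma')\ge0$ gives
\[
\sum_i\int(V_i-V_i')\,\d(\mu^t_i-\nu^t_i)\ge\int(c-c')\,\d(\gamma-\gamma')\ge-\osc(c-c').
\]
We average Eq.~\eqref{eq:basic} over $i$. Together with Lem.~\ref{lem:FP}(iv), this shows that $y=\bW(\bmu^t,\bnu^t)^2$ satisfies the assumptions of Lem.~\ref{lem:gronwall} with $\delta=\osc(c-c')/N$.

\emph{(ii)} The Gibbs variational principle gives $F(\bnu)\ge\sum_i\int V_i\,\d\nu_i$ for all $\bnu$, with equality at $\bmu^t$. So $(V_i)_i$ is a subgradient of the convex function $F$. As in Eq.~\eqref{eq:chain}, $\frac{\d}{\d t}F(\bmu^t)=-\mathcal I$ with $\mathcal I\coloneqq\sum_i\int|\nabla V_i|^2\d\mu^t_i$. For later use, we note that Lem.~\ref{lem:FP}(iii) and the continuity of $S$ extend this monotonicity to $t=0$:
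\begin{equation}\label{eq:monotone}
F(\bmu^t)\le F(\bmu^0).
\end{equation}

Let $t\ge1/2$, write $F=F(\bmu^t)$, and let $\mu_i^*\in\Kk(0)$ be the marginals of $\gamma^*$. The densities $\mu_i^t$ and $\mu_i^*$ lie between $1/C$ and $C$, so
\[
\Vert\mu_i^t-\mu_i^*\Vert_{L^2}^2\le C\min\big(1,H(\mu_i^t|\mu_i^*)\big)\le C\min(1,F).
\]
Since $\sum_i\int V_i\,\d\mu_i^*=-H(\gamma^*|\gamma)\le0$, the Poincar\'e and Cauchy--Schwarz inequalities give
\[
F^2\le\Big(\sum_i\int V_i\,\d(\mu_i^t-\mu_i^*)\Big)^2\le C\,\mathcal I\,N\min(1,F).
\]
Hence $\dot F\le-\frac{2\kappa}NF(1+F)$, that is, $\frac{\d}{\d t}\frac F{1+F}\le-\frac{2\kappa}N\frac F{1+F}$. Integrating from $1/2$ to $t\ge1$ gives $\frac F{1+F}\le e^{-\kappa t/N}$, which is the claim.

\emph{(iii)} Let $\rho,\rho'$ be two gradient flows of $\Lambda^*$, where $\Lambda$ is $1$-admissible or $\infty$-admissible. Then $\int(U_t-U_t')\,\d(\rho_t-\rho'_t)\ge0$, so Eqs.~\eqref{eq:basic} and~\eqref{eq:log} give Eq.~\eqref{eq:poly}. This applies to $\Lambda=p_N$. \qed

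\subsection{Proof of Thm.~\ref{thm:limit}}

By Lem.~\ref{lem:closed}, $\Lambda$ is $a$-admissible with $a=\lim a_N$. The curve $\tilde\rho^N_t\coloneqq\rho^N_{a_Nt}$ is a gradient flow of $J_N=a_Np_N^*$. We normalize its potential $U^N_t$ to have zero mean.

\emph{(i)} Eq.~\eqref{eq:poly} has just been proved. Lem.~\ref{lem:apriori}, applied to $p_N$, gives $\Vert\log\tilde\rho_t^N\Vert_{\Cc^k}\le C_{k,t_0}$ and $J_N(\tilde\rho^N_t)\le C_{t_0}/t$ for $t\ge t_0$. By Prop.~\ref{prop:key}, $\partial_t\tilde\rho^N$ and $U^N$ are bounded in $L^2_{\rm loc}((0,\infty);H^\sigma)$ for every $\sigma$. Along a subsequence, $\tilde\rho^N\to\rho$ locally uniformly in every $\Cc^k$, and $U^N\rightharpoonup U$ weakly in every $L^2_{\rm loc}((0,\infty);H^\sigma)$. The continuity equation passes to the limit.

For $g\in\Cc^0$ and $0<t_1<t_2$, we have
\[
\int_{t_1}^{t_2}\Big[\Lambda_N(U_t^N)+\int(g-U_t^N)\,\d\tilde\rho_t^N-\Lambda_N(g)\Big]\d t\le0 .
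\]
The convergence $\Lambda_N\to\Lambda$ is uniform on bounded subsets of $\Cc^1$, and $|\Lambda_N(V)-\Lambda(V)|\le2\Vert V\Vert_\infty$. Separating the times at which $\Vert U_t^N\Vert_{\Cc^1}>R$, we get
\[
\limsup_N\int_{t_1}^{t_2}|\Lambda_N(U^N_t)-\Lambda(U^N_t)|\,\d t\le C_{t_1,t_2}/R\qquad\text{for every }R.
\]
Moreover $U\mapsto\int_{t_1}^{t_2}\Lambda(U_t)\,\d t$ is convex and continuous, hence weakly lower semicontinuous. The inequality above therefore holds for $(\Lambda,U,\rho)$. Taking $g$ in a countable dense set shows that $\rho_t\in\partial\Lambda(U_t)$ for a.e.~$t$.

\emph{(ii)} Let $a=1$. By Lem.~\ref{lem:FP}(iii) the curves are equicontinuous at $t=0$, so every limit point starts from $\rho_0$. For any two flows of $J$ with initial data $\rho_0,\rho_0'$, Eq.~\eqref{eq:basic} and Lems.~\ref{lem:FP}, \ref{lem:gronwall} and~\ref{lem:apriori} give
\begin{equation}\label{eq:holder}
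W_2(\rho_t,\rho_t')^2\le Ce^{Ct}W_2(\rho_0,\rho_0').
\end{equation}
This proves uniqueness, and with it the convergence of the whole sequence.

Let $a=\infty$ and $E_0\coloneqq\sup_NJ_N(\rho_0^N)$. By Eqs.~\eqref{eq:chain} and~\eqref{eq:monotone}, we have $J_N(\tilde\rho_t^N)\le E_0$ and $W_2(\tilde\rho_t^N,\rho_0^N)^2\le tE_0$. So every limit point starts from $\rho_0$, and it has finite energy by $\Gamma$-convergence. For two flows of finite energy, the bound~\eqref{eq:log2} stays finite as $s\to0$. Eq.~\eqref{eq:basic} then gives $W_2(\rho_t,\rho_t')\le C'W_2(\rho_s,\rho_s')$ with $C'$ independent of $s\in(0,t)$. Letting $s\to0$ proves uniqueness, and convergence follows.

\emph{(iii)} Since $\rho_t\in\partial\Lambda(U_t)$ and $\rho^N_t\in\partial p_N(U^N_t)$,
\[
-\int(U_t-U_t^N)\,\d(\rho_t-\rho_t^N)\le\Lambda(U_t^N)-\Lambda(U_t)+p_N(U_t)-p_N(U_t^N)\le2\delta_N .
\]
We insert this in Eq.~\eqref{eq:basic}, with $y=W_2(\rho^N_t,\rho_t)^2$. On $[0,1]$, Lem.~\ref{lem:gronwall} gives $y\le C\omega(\delta_N)$. For $t\ge1$, Eq.~\eqref{eq:log} and Gr\"onwall's lemma give $y(t)\le Ct^C(y(1)+t\delta_N)$.

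\emph{Converse.} Let $p,p'$ be two limit points of $(p_N)$, with Legendre transforms $J,J'$. By (ii), $J$ and $J'$ have the same gradient flow $\rho$ from any $\rho_0$. The continuity equation determines $\nabla U_t$, so Eq.~\eqref{eq:chain} and Lem.~\ref{lem:apriori} give $J(\rho_t)=\int_t^\infty I=J'(\rho_t)$ for $t>0$. Applying (ii) and Eq.~\eqref{eq:monotone} to a recovery sequence for $\rho_0$ gives $J(\rho_t)\le J(\rho_0)$. By lower semicontinuity, $J(\rho_t)\to J(\rho_0)$ as $t\to0$, and the same holds for $J'$. Hence $J=J'$ and $p=p'$. \qed

\section{Mean-field costs, lattice costs and phase coexistence}\label{sec:appli}

Thm.~\ref{thm:limit} reduces the dynamics to a question about the Gibbs measure. We now answer that question in several cases. In this section, constants may depend on the model, but not on $N$.

\subsection{Mean-field costs}

\begin{proof}[Proof of Thm.~\ref{thm:mf}]
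The costs~\eqref{eq:mf} are homogeneous and satisfy~\eqref{eq:A}, so (iii) is Thm.~\ref{thm:uniform}(ii).

For (i), we estimate the pressure by a standard covering argument. Let $\Ww(m)=\frac12\iint w\,\d m\,\d m$, so that $c_N=N\Ww(m^N)+\text{const}$. Fix $\epsilon>0$ and let $\sigma>d/2+1$. We truncate Fourier series at frequency $CN^{2/(2\sigma-d)}$ and round the remaining coefficients. For $\sigma$ large, this covers $\Pp$ by at most $\exp(CN^\epsilon)$ closed balls of $H^{-\sigma}$ of radius $1/N$. On each ball $\Ww$ varies by at most $C/N$. For every closed convex $B\subset\Pp$ and every $\nu\in\Pp$, one has $\nu^{\otimes N}(m^N\in B)\le\exp(-N\inf_BH(\cdot|\nu))$ by~\cite{Csi}. We use this with $\nu\propto e^V$. For every Borel set $G\subset\Pp$ and every $V\in\Cc^0$, we get
\begin{equation}\label{eq:cover}
\log\int_{\{m^N\in G\}}e^{N(\int V\d m^N-\Ww(m^N))}\d x\le CN^\epsilon+N\sup_{m\in G'}\Big(\int V\d m-\Ww(m)-H(m)\Big),
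\end{equation}
where $G'$ is the closed $2/N$-neighborhood of $G$ in $\Pp$ for the $H^{-\sigma}$ norm. For $G=\Pp$, testing the Gibbs variational principle with product measures gives the reverse inequality, with $-C$ in place of $CN^\epsilon$. Hence $p_N(V)$ converges to $p(V)=\sup_m\big(\int V\d m-\Ff(m)\big)$, with $\delta_N\le C_\epsilon N^{\epsilon-1}$. Since $p^*=\Ff^{**}$, claim (i) follows from Thm.~\ref{thm:limit}.

For (ii), let $\Ff'(\rho)=\log\rho+\int w(\cdot,y)\,\d\rho(y)$. If $\Ff$ is convex, then $\Ff'(\rho)\in\partial\Ff^{**}(\rho)$ for smooth positive $\rho$. The McKean--Vlasov solution is then a gradient flow of $\Ff^{**}$, and we conclude by uniqueness. Conversely, suppose that the two evolutions agree from every smooth positive $\rho_0$. Then $U_t-\Ff'(\rho_t)$ is constant for a.e.~$t$. Letting $t\to0$ gives $\rho_0\in\partial p(\Ff'(\rho_0))$. So $\Ff'$ is monotone, and $\Ff$ is convex on smooth positive densities. Regularization by the heat kernel extends the convexity to $\Pp$.
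\end{proof}

\subsection{Lattice costs at any temperature}

Let $N=n^D$ and $c=\sum_{i\sim j}w(x_i,x_j)+\text{const}$, where $w$ is smooth and symmetric and the sum runs over nearest neighbors in $(\ZZ/n\ZZ)^D$. The case $d=1$, $w(x,y)=-\beta\cos2\pi(x-y)$ is the XY model. The next result gives the flow in infinite volume. It also shows that the flow is local and does not feel boundary conditions, even in regimes where the equilibrium does.

\begin{proposition}\label{prop:lattice}
The pressures converge to some $p$, and $p^*$ has a unique gradient flow $\Phi_t(\rho_0)$ from every $\rho_0\in\Pp$. The homogeneous solution starting from $\rho_0$ satisfies
\[
W_2\big(\rho_t^N,\Phi_t(\rho_0)\big)^2\le C(1+t)^C\,\frac{\log n}n .
\]
More generally, let $c'_N$ satisfy~\eqref{eq:A} and $\osc(c'_N-c)=o(N)$, and let $\varrho:[0,1]^D\to\Pp$ be continuous. Let $\bmu$ solve Eq.~\eqref{eq:flow} for $c_N'$, with $\mu_i^0=\varrho(i/n)$ for $i\in\{1,\dots,n\}^D$. Then, locally uniformly in $t$,
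\[
\frac1N\sum_iW_2\big(\mu_i^t,\Phi_t(\varrho(i/n))\big)^2\longrightarrow0 .
\]
\end{proposition}

\begin{proof}
Cutting a periodic lattice of side $nn'$ into periodic boxes of side $n$ modifies a fraction $O(1/n)$ of the bonds. The pressures for the sides $nn'$ and $n$ thus differ by at most $C/n$, uniformly in $V$. So the pressures converge with $\delta_N\le C/n$, and Thm.~\ref{thm:limit} gives the first claim.

For the second claim, we compare $c_N'$ with the cost made of disjoint periodic boxes of side $L$, with no interaction on the leftover sites. The difference has oscillation at most $N(C/L+o(1))$. On each box we replace the initial data by their value at one site. The new system splits into independent homogeneous systems. We apply Thm.~\ref{thm:uniform}(i), then the first claim in each box, then Eq.~\eqref{eq:holder}. Letting $n\to\infty$ and then $L\to\infty$ gives the result.
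\end{proof}

\subsection{Phase coexistence and the time scale $N$}

Take $a_N=N$, and assume that under $\gamma_N^*$ the law of $m^N$ converges to a probability measure $P^*$ on $\Pp$. Then $\Lambda_N(U)\to\log\int e^{\int U\d m}\d P^*(m)$. By the Gibbs variational principle, Thm.~\ref{thm:limit} applies with
\begin{equation}\label{eq:slow}
J(\eta)=\min\Big\{H(P|P^*)\ :\ \int m\,\d P(m)=\eta\Big\}.
\end{equation}
No condition on $P^*$ is needed. Suppose for instance that $P^*=\sum_{j=1}^K\pi_j\delta_{m_j}$, with $\pi_j>0$ and affinely independent $m_j$. Then $U\in\partial J(\eta)$ means that $\eta=\sum_jz_jm_j$ with $z_j\propto\pi_je^{\int U\d m_j}$. The flow reduces to the ordinary differential equation
\begin{equation}\label{eq:ode}
\Big\langle\sum_j\dot z_jm_j,\sum_j\xi_jm_j\Big\rangle_\eta=-\sum_j\xi_j\log\frac{z_j}{\pi_j}\qquad\text{whenever }\sum_j\xi_j=0.
\end{equation}
Here $\langle f,g\rangle_\eta\coloneqq\int\psi g\,\d x$, where $-\nabla\cdot(\eta\nabla\psi)=f$, is the Wasserstein metric tensor at $\eta$. A concentration bound allows us to join this evolution to the one at times of order one.

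\begin{proposition}\label{prop:match}
Assume that $p_N\to p$ pointwise and that $P^*=\sum_{j=1}^K\pi_j\delta_{m_j}$, with distinct $m_j$ and all $\pi_j>0$. Assume that for some $\sigma>d/2+1$, $q\ge2$ and $\alpha>0$,
\begin{equation}\label{eq:conc}
\sup_N\int e^{\alpha NR_N^q}\,\d\gamma_N^*<\infty,\qquad R_N\coloneqq\min_j\Vert m^N-m_j\Vert_{H^{-\sigma}} .
\end{equation}
Let $\rho^N$ be the homogeneous solutions starting from $\rho_0\in\Pp$, and let $\rho$ be the gradient flow of $p^*$ starting from $\rho_0$. Then the conclusion of Cor.~\ref{cor:mf} holds.
\end{proposition}

\begin{proof}
Let $N$ be large and $t\ge1$. Write $f(t)=p_N^*(\rho_t^N)$ and $I=-\dot f$. Let $V$ and $\gamma$ be the potential and the optimal plan at time $t$.

\emph{Step 1: a \L ojasiewicz inequality.} We partition $(\TT^d)^N$ into sets $G_j$ according to which $m_j$ is nearest to $m^N$. Then $\gamma_N^*(G_j)\to\pi_j$, so the measure $\tilde\gamma\coloneqq\sum_j\gamma(G_j)\gamma_N^*(\cdot|G_j)$ satisfies $\tilde\gamma\le C\gamma_N^*$. Its common marginal $\tilde\rho$ is therefore bounded by $C$, and $Np_N^*(\tilde\rho)\le H(\tilde\gamma|\gamma_N^*)\le C_1$ for some $C_1\ge1$.

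Suppose that $Nf\ge2C_1$. The entropy inequality and Eq.~\eqref{eq:conc} give $\int R_N^q\,\d(\gamma+\tilde\gamma)\le Cf$. Thus $\rho_t^N=\int m^N\d\gamma$ and $\tilde\rho=\int m^N\d\tilde\gamma$ are both within $Cf^{1/q}$ of $\sum_j\gamma(G_j)m_j$ in $H^{-\sigma}$. Interpolation with $L^2$ gives $\Vert\rho_t^N-\tilde\rho\Vert_{H^{-1}}\le Cf^\beta$, where $\beta\coloneqq1/(q\sigma)<1/2$. By convexity,
\[
f/2\le f-p_N^*(\tilde\rho)\le\int V\,\d(\rho_t^N-\tilde\rho)\le Cf^\beta\sqrt I .
\]

\emph{Step 2: there is no motion between the two time scales.} As long as $Nf\ge2C_1$, Step 1 gives $\dot f\le-f^{2-2\beta}/C$ and $\sqrt I\le-C\frac{\d}{\d t}f^\beta$. By the first inequality, this regime ends before time $CN^{1-2\beta}$, and hence before $t_N\coloneqq N^{1-\beta}$. Afterwards the total dissipation is at most $2C_1/N$. Since $f(T)\le C/T$, we obtain for $1\le T\le t$
\begin{equation}\label{eq:between}
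W_2(\rho_t^N,\rho_T^N)\le\int_T^t\sqrt I\le C\big(T^{-\beta}+\sqrt{t/N}\big).
\end{equation}
Letting $N\to\infty$ shows that $\rho_t$ has a limit $\rho_\infty$ as $t\to\infty$. Combining Eq.~\eqref{eq:between} with the convergence on bounded time intervals gives $\sup_{1\le t\le t_N}W_2(\rho^N_t,\rho_t)\to0$. In particular $\rho^N_{t_N}\to\rho_\infty$, and $Nf(t_N)\le2C_1$.

\emph{Step 3: conclusion.} We apply Thm.~\ref{thm:limit}(ii) with $a_N=N$, starting at time $t_N$. The functional~\eqref{eq:slow} is bounded on its domain, so all its flows have finite energy. We get $\rho^N_{t_N+Nr}\to\eta_r$ locally uniformly in $r\ge0$. By Thm.~\ref{thm:uniform}(ii) and Pinsker's inequality, $\rho^N_{t_N+Nr}$ is within $Cr^{-1/2}$ in total variation of the marginal of $\gamma_N^*$, which converges. The convergence is therefore uniform in $r\ge0$. Since $\eta$ is uniformly continuous and $t_N/N\to0$, we have $\sup_{t\ge t_N}W_2(\rho_t^N,\eta_{t/N})\to0$.

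Finally, $\eta_{t/N}\to\rho_\infty$ uniformly for $t\le t_N$, and $\rho_t\to\rho_\infty$ uniformly for $t\ge t_N$. All these measures stay in a bounded set of every $\Cc^k$, so the convergences hold in $\Cc^k$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:mf}]
We check Eq.~\eqref{eq:conc} with $q=2q_0$. We use Eq.~\eqref{eq:cover} and the reverse inequality with $V=0$ and $\epsilon=1/4$. Since $\Vert m-m'\Vert_{H^{-\sigma}}\le CW_2(m,m')$, for $N$ large and $r\ge N^{-1/q}$ we get
\[
\gamma_N^*(R_N\ge r)\le\exp\big(CN^{1/4}-Nr^{q_0}/C\big)\le\exp\big(-Nr^{q_0}/(2C)\big).
\]
As $R_N$ is bounded, it follows that $\gamma_N^*(R_N\ge r)\le C'\exp(-Nr^q/C')$ for all $r\ge0$. This implies Eq.~\eqref{eq:conc}.
\end{proof}

\subsection{Optimality of the relaxation estimate}

Let $m_\pm(x)=1\pm\frac12\cos(2\pi x^{(1)})$, where $x^{(1)}$ is the first coordinate, and let
\begin{equation}\label{eq:example}
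e^{-c_N}=\tfrac12\big(m_+^{\otimes N}+m_-^{\otimes N}\big).
\end{equation}
In each variable this is a positive combination of $m_+$ and $m_-$, so~\eqref{eq:A} holds with absolute constants. The marginals of $\gamma_N^*$ are uniform. Its Poincar\'e and log-Sobolev constants are at most $Ce^{-N/C}$. To see this, test with a smooth function of $\frac1N\sum_i\cos(2\pi x_i^{(1)})$ that equals $\pm1$ near $\pm\frac14$, and use Hoeffding's inequality. The relaxation time guaranteed by~\cite[Prop.~4.5]{CCL} is thus exponential in $N$. The true one is of order $N$. Indeed, for $\eta=1+\frac\zeta2\cos(2\pi x^{(1)})$, Eq.~\eqref{eq:ode} becomes
\[
\dot\zeta=-16\pi^2\Big(1+\sqrt{1-\zeta^2/4}\Big)\operatorname{artanh}\zeta .
\]
Products of such examples show that Thm.~\ref{thm:uniform}(ii), whose right-hand side is of order $N/t$ for $t\le N$, is also sharp at earlier times.

\begin{proposition}
There are $b>0$ and a sequence $(M_k)$ with the following property. For all $N$ and $1\le t\le bN$, there are a cost satisfying~\eqref{eq:A} and a solution of Eq.~\eqref{eq:flow} such that $F(\bmu^t)\ge N/(Ct)$.
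\end{proposition}

\begin{proof}
Consider Eq.~\eqref{eq:example} with $n=\lceil t/b\rceil\le N$ variables, and the homogeneous solution starting from $m_+$. Testing Eq.~\eqref{eq:F} with $m_+^{\otimes n}$ shows that its initial energy is at most $\log2$. Hence $W_2(\rho_t,m_+)^2\le t\log2/n\le b\log2$. For $b$ small, $\rho_t$ is then at a fixed distance from the uniform measure, and the energy at time $t$ is at least $H(\rho_t)\ge1/C$. Now take $\lfloor N/n\rfloor$ independent copies of this system, with no cost on the remaining variables. The flow decouples and the energies add up.
\end{proof}

\end{document}
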